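# The Fair OWA One-to-one Assignment Problem: A Short Proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** Lesca, Minoux and Perny proved that it is NP-complete to decide whether n objects can be matched with n agents so that an ordered weighted average (OWA) of the utilities, with non-increasing weights, reaches a given threshold. We give a short proof of this theorem from 3-dimensional matching. It uses the weights 1, 1/2, …, 1/n, integer utilities at most n², and the rearrangement inequality. As by-products, we show that the problem is strongly NP-complete for the Gini weights, and W[2]-hard when parameterized by the number of distinct weights.

**Keywords** Assignment problem · Fairness · Ordered Weighted Average · NP-completeness

## 1 Introduction

When indivisible resources are shared, a solution of maximum total utility may leave some agents with very little. Social choice theory addresses this by giving more importance to those who are worse off. The resulting criteria are not linear, and they can turn an easy optimization problem into a hard one.

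We consider agents $a_1,\dots,a_n$ and a set $O$ of $n$ objects. Agent $a_i$ has an integer utility $u_i(o)$ for each $o\in O$, and these numbers form a square matrix $U$. An *assignment* is a bijection $\pi$ from agents to objects. Its utility vector $u(\pi)$ has components $u_i(\pi)=u_i(\pi(a_i))$. For $y\in\mathbb R^n$, let $y^\uparrow$ be $y$ sorted in non-decreasing order. Given weights $w_1\ge\dots\ge w_n\ge0$, the *fair OWA* of $y$, also called a generalized Gini function [12, 13], is

$$\psi_w(y)=\sum_{i=1}^n w_i\,y_i^\uparrow .$$

For instance, the matrix with rows $(8,4)$ and $(5,2)$ admits the utility vectors $(8,2)$ and $(4,5)$. The first has the larger sum. With $w=(1,1/2)$ the second is preferred, since its OWA value is $6.5$ against $6$.

The main theorem of Lesca, Minoux and Perny [10, Theorem 1] is that the decision version of maximizing $\psi_w(u(\pi))$ is NP-complete. Our aim is a simpler proof, based on the following idea. The fair OWA is at most the linear function $\sum_i w_iu_i(\pi)$, and for strictly decreasing weights the two are equal exactly when $u(\pi)$ is already sorted. If the threshold is the maximum of this linear function, the question becomes whether one of its maximizers has a sorted utility vector. Sortedness expresses implications of the form "if this agent gets the object she asks for, so does the next one", and these suffice to encode 3-dimensional matching.

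Section 2 states the problem and reviews earlier work. Section 3 contains the whole proof. Section 4, which the proof does not need, applies the same idea to restricted weights. Section 5 concludes.

## 2 The fair OWA assignment problem

We keep the name and the formulation used in [10].

> FAIR OWA MULTIAGENT ASSIGNMENT PROBLEM (FOWAMA)
>
> INSTANCE: An $n\times n$ integer matrix $U$, rational weights $w_1\ge\dots\ge w_n\ge0$, and a rational $Q>0$.
>
> QUESTION: Is $\psi_w(u(\pi))\ge Q$ for some assignment $\pi$?

The problem is polynomial when $\psi_w$ is the sum [9], the minimum, or the sum of a given number of smallest components [5]. It is also polynomial for any fixed number $k$ of distinct weights [10, Theorem 2]. Hastings, Oren and Reingold [7] give further algorithmic results.

To our knowledge, the only earlier NP-hardness proof is that of [10]. It reduces from MAX3SAT, with utilities and weights of exponential range. Assignments that use a zero-utility edge or encode inconsistent truth values are then excluded by separate estimates. We retain two ideas from that proof: each group of agents has its own range of utilities, and utilities are scaled inversely to the weights. Our reduction needs no estimates, because its analysis is the equality case of a single inequality.

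Gilbert and Spanjaard [4] also confine agents to prescribed ranks, in a hardness proof for stable marriages. The tightness of a linear upper bound on $\psi_w$ is used by Nguyen and Weng [11] as a certificate of optimality.

## 3 Complexity of the FOWAMA problem

We reduce from the following NP-complete problem ([8]; [3, problem SP1]).

> 3-DIMENSIONAL MATCHING (3DM)
>
> INSTANCE: Disjoint sets $X,Y,Z$, each of size $q\ge1$, and triples $T_1,\dots,T_m\in X\times Y\times Z$.
>
> QUESTION: Are there $q$ pairwise disjoint triples among $T_1,\dots,T_m$?

We assume $m\ge q$, since otherwise the answer is no.

### 3.1 Reduction from 3DM to FOWAMA

Let $n=3m$. Write the triples one after another as a list $e_1,\dots,e_n$, so that $T_j=(e_{3j-2},e_{3j-1},e_{3j})$. The objects are the $3q$ elements of $X\cup Y\cup Z$ and $n-3q$ dummies.

Agent $a_i$ *asks for* $e_i$, and is *served* if she receives it. The three agents $a_{3j-2},a_{3j-1},a_{3j}$ form *group* $j$. An agent of group $j$ has utility $nj$, plus a *bonus* equal to her index if she is served:

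$$u_i(o)=\begin{cases} n\lceil i/3\rceil+i & \text{if } o=e_i,\\ n\lceil i/3\rceil & \text{otherwise.}\end{cases}$$

The weights and the threshold are

$$w_i=\frac1i,\qquad Q=K+3q,\qquad\text{where } K=\sum_{i=1}^n \frac{n\lceil i/3\rceil}{i}.$$

### 3.2 Preliminary results

Call a vector $y$ *sorted* if $y_1\le\dots\le y_n$. The first lemma is the classical rearrangement inequality [6].

**Lemma 1** *If $w_1>\dots>w_n$, then $\psi_w(y)\le\sum_i w_iy_i$, with equality if and only if $y$ is sorted.*

*Proof* Swapping two adjacent entries $y_i>y_{i+1}$ lowers the weighted sum by $(w_i-w_{i+1})(y_i-y_{i+1})>0$. Finitely many such swaps turn $y$ into $y^\uparrow$. □

**Lemma 2** *The 3DM instance has a solution if and only if some assignment $\pi$ serves $3q$ agents and has $u(\pi)$ sorted.*

*Proof* The utilities of group $j$ lie between $nj$ and $n(j+1)$, and the bonuses are positive and non-decreasing in $i$. Hence

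$$u_i(\pi)>u_{i+1}(\pi)\iff a_i,a_{i+1}\text{ are in the same group, } a_i \text{ is served and } a_{i+1}\text{ is not.}\tag{1}$$

Given $q$ disjoint triples, serve all agents of their groups and give dummies to the others. Then $3q$ agents are served, and $u(\pi)$ is sorted by (1).

Conversely, suppose that $3q$ agents are served and $u(\pi)$ is sorted. Then each of the $3q$ elements goes to an agent who asks for it. In particular, the elements of $X$ serve the first agents of $q$ different groups. By (1), these groups are served entirely. Their triples are pairwise disjoint, since no object is given twice. □

### 3.3 NP-completeness of FOWAMA

**Theorem 1** *FOWAMA is NP-complete. This holds even if $w_i=1/i$ and all utilities are positive integers at most $n^2$.*

*Proof* The problem is in NP, since $\psi_w(u(\pi))$ can be computed in polynomial time from $\pi$. The reduction is polynomial: the utilities are at most $n(m+1)\le n^2$, and the denominator of $Q$ divides $n!$.

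Let $\pi$ serve $s$ agents. Only $3q$ objects are asked for, so $s\le3q$. Each bonus $i$ contributes exactly $1$ after multiplication by $w_i$. Lemma 1 therefore gives

$$\psi_w(u(\pi))\;\le\;\sum_{i=1}^n \frac{u_i(\pi)}{i}\;=\;K+s\;\le\;K+3q\;=\;Q .$$

Thus $\psi_w(u(\pi))\ge Q$ if and only if both inequalities are equalities, that is, $u(\pi)$ is sorted and $s=3q$. By Lemma 2, such an assignment exists if and only if the 3DM instance has a solution. □

## 4 FOWAMA with restricted weights

### 4.1 Prescribed strictly decreasing weights

The harmonic weights are convenient because their reciprocals are integers. Other strictly decreasing weights only require some rounding.

**Theorem 2** *For each $n$, fix integer weights $w_1>\dots>w_n\ge1$, computable in time polynomial in $n$. Restricted to these weights, FOWAMA is NP-complete, even with positive integer utilities at most $n^2w_1^2$. In particular, it is strongly NP-complete for $w_i=n+1-i$ and for the Gini weights $w_i=2(n-i)+1$.*

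*Proof* Let $D=nw_1^2$ and $d_i=\lceil D/w_i\rceil$. Then

$$nw_1\le d_1\le\dots\le d_n\le D\qquad\text{and}\qquad D\le w_id_i<D+w_1 .$$

In the reduction of Section 3.1, give $a_i$ the utility $D\lceil i/3\rceil$, plus the bonus $d_i$ if she is served. All utilities are at most $nD$, and (1) and Lemma 2 hold with the same proof. Put $K=D\sum_iw_i\lceil i/3\rceil$ and $Q=K+3qD$. If $\pi$ serves $s$ agents, then

$$K+sD\;\le\;\sum_i w_iu_i(\pi)\;<\;K+sD+nw_1 .\tag{2}$$

If $s=3q$ and $u(\pi)$ is sorted, the left inequality gives $\psi_w(u(\pi))\ge Q$.

Conversely, let $\psi_w(u(\pi))\ge Q$. Since $nw_1\le D$, Lemma 1 and (2) force $s=3q$. If $u(\pi)$ is not sorted, then by (1) we have $u_i(\pi)-u_{i+1}(\pi)=d_i\ge nw_1$ for some $i$. Swapping these two entries lowers the weighted sum by at least $nw_1$, hence below $Q$ by (2). Lemma 1, applied to the swapped vector, gives $\psi_w(u(\pi))<Q$, a contradiction. Lemma 2 now proves the reduction correct.

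For the two families named in the theorem, all numbers in the instance are integers bounded by a polynomial in $n$. □

### 4.2 Weights with at most k distinct values

It is asked in [10] whether FOWAMA is fixed-parameter tractable (FPT) in the number $k$ of distinct weights. The next theorem shows that it is not, unless FPT = W[2].¹

We need Lemma 1 for weights that may have ties. The same swaps give $\psi_w(y)\le\sum_iw_iy_i$, and equality holds if and only if

$$y_i\le y_{i'}\quad\text{whenever } w_i>w_{i'}.\tag{3}$$

Indeed, swapping a pair that violates (3) strictly lowers the weighted sum. If (3) holds, then $y$ can be sorted by permuting only entries of equal weight.

The reduction below fixes a choice by bounding it from both sides. Friemel et al. [2, Theorem 9] use a similar device for matchings with several bottleneck costs.

**Theorem 3** *FOWAMA is W[2]-hard when parameterized by the number of distinct weights.*

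*Proof* We reduce from DOMINATING SET. Given a graph on $\{1,\dots,r\}$ and $h\ge1$, it asks for at most $h$ vertices such that every vertex is equal or adjacent to one of them. This problem is W[2]-complete with parameter $h$ [1].

Let $P$ be the set of triples $p=(j,v,z)$ with $1\le j\le h$ and $v,z$ equal or adjacent vertices. For each such $p$, create an agent $a_p$ with coefficient $1/(2j-1)$ and an agent $b_p$ with coefficient $1/(2j)$. Number the agents by non-increasing coefficient, and let $w_i$ be the coefficient of the $i$-th agent. There are $2h$ distinct weights.

The objects are a *link* $\ell_p$ for each $p\in P$, the $r$ vertices, and $|P|-r$ dummies. For $p=(j,v,z)$, put $\theta_p=4hrj+v$ and define the utilities as follows.

| Agent | Base utility | Utility of $\ell_p$ |
|---|---|---|
| $a_p$ | $\theta_p-(2j-1)r$ for any dummy | $\theta_p$ |
| $b_p$ | $\theta_p$ for the vertex $z$ | $\theta_p+2jr$ |

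All other utilities are $0$. The listed values with index $j$ lie in the interval $(4hrj-(2h-1)r,\ 4hrj+(2h+1)r]$. They are therefore positive, and smaller than those with index $j+1$.

Let $\beta_i$ be the base utility of the $i$-th agent, and put $Q=\sum_iw_i\beta_i+r|P|$. For every object $o$, the product $w_iu_i(o)$ is at most $w_i\beta_i+r$ if $o$ is a link, and at most $w_i\beta_i$ otherwise. Equality holds exactly for the pairs listed in the table. Hence $\psi_w(u(\pi))\le\sum_iw_iu_i(\pi)\le Q$. The threshold is reached if and only if $\pi$ uses only listed pairs and $u(\pi)$ satisfies (3).

Suppose that $v_1,\dots,v_h$ (repetitions allowed) dominate the graph. For each vertex $z$, choose one $p=(j,v_j,z)\in P$, and give $z$ to $b_p$ and $\ell_p$ to $a_p$. For every other $p$, give $\ell_p$ to $b_p$ and a dummy to $a_p$. Among the agents with index $j$, each $a_p$ then has utility at most $4hrj+v_j$, and each $b_p$ has at least this value. So (3) holds and $Q$ is reached.

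Conversely, suppose that $Q$ is reached. Each vertex $z$ is held by some $b_p$ with $p=(j,v,z)$; call such a $p$ *active*. Its link $\ell_p$ must go to $a_p$, so both agents have utility $\theta_p$. If $p$ and $p'$ are active and have the same index $j$, then (3) gives $\theta_p\le\theta_{p'}$ and $\theta_{p'}\le\theta_p$. Thus they have the same vertex $v$. The active triples therefore use at most $h$ vertices $v$, and these dominate the graph.

The construction takes polynomial time and has parameter $2h$, which completes the proof. □

¹ A version of the abstract of [7] held in institutional repositories announces membership in FPT. We have not checked this announcement against the full text. If it refers to exact optimization with parameter $k$ alone, it is incompatible with Theorem 3 unless FPT = W[2].

## 5 Conclusion

The NP-completeness of FOWAMA follows from the equality case of the rearrangement inequality, applied to an instance in which each agent distinguishes a single object from all the others. The same idea gives strong NP-completeness for the Gini weights and W[2]-hardness in the number of distinct weights. Theorem 2 covers strictly decreasing positive weights, and [10] covers weights with boundedly many values. It would be interesting to classify the prescribed weight families that lie between these two cases.
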